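# Beyond Subtrees: Thresholds for Resolving Undefined Datalog Answers on Minor-Closed Hosts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a Datalog query is undefined under the well-founded semantics, that only one determinate answer is reachable, and that the prime implicants of undefinedness satisfied at the observation cover all undefined states. Thapa computes a minimum resolving intervention from the associated win–move game when the supports of these implicants are connected in some tree. We determine which minor-closed classes of host graphs can replace the trees. If the class omits a windmill of triangles and a chain of four-cycles, a minimum intervention is computable in polynomial time, without the host or a list of the supports. For every other minor-closed class the problem is NP-hard, even with the host given. We also locate the thresholds for approximation. On $n$ mutable facts, bounded treewidth gives an approximation scheme, whereas planar hosts make ratio $n^{1/2-\varepsilon}$ NP-hard. Ratio $O(\sqrt n)$ is attainable in every proper minor-closed class when the host is given. Minimum contingencies are computable in polynomial time if the class omits a star. Otherwise, deciding whether a contingency exists is NP-complete.

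## 1 Introduction

When recursion through negation leaves a query undefined, one may ask how few facts must be inserted or deleted to obtain a definite answer. Thapa [14] calls such a set of changes an *intervention*, translates the question to win–move games, and proves it NP-complete. He also gives a polynomial case, defined by three conditions. The first two make the resolving interventions the transversals of a family of sets of facts, the *supports*. The third asks for a tree on the mutable facts in which every support is connected. The algorithm needs neither the tree nor the supports, of which there may be exponentially many.

We keep the first two conditions and ask how far the third can be relaxed. A *host* is any graph on the mutable facts in which every support is connected.

**Example 1.** Let the facts $z,a,a',b,b'$ be mutable and present, and consider the rules

$$
\begin{gathered}
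q\leftarrow a,a',\neg q,\qquad q\leftarrow b,b',\neg q,\\
q\leftarrow z,a,b,\neg q,\qquad q\leftarrow z,a,b',\neg q,\qquad q\leftarrow z,a',b,\neg q.
\end{gathered}
$$

The query $q$ is undefined while some rule retains all its positive body facts, and false otherwise. The five positive bodies are the supports. The triangles $zaa'$ and $zbb'$ together form a host. The unique minimum intervention deletes $a$ and $b$. Adding the rule $q\leftarrow z,a',b',\neg q$ raises the minimum to three, although no three supports are pairwise disjoint. The min–max equality for tree hosts thus fails on this host.

Two families of graphs govern the exact problem. The *windmill* $\mathsf W_m$ consists of the triangles $z\,x_i\,\bar x_i$ for $1\le i\le m$. The *diamond chain* $\mathsf D_m$ consists of the four-cycles $p_{i-1}\,x_i\,p_i\,\bar x_i$ for $1\le i\le m$.

**Our contributions.** Fix a minor-closed class $\mathcal G$. We consider instances that satisfy the first two conditions and have a host in $\mathcal G$. Let $n$ be the number of mutable facts and $\delta$ the minimum size of a resolving intervention.

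1. **Two obstructions.** Computing $\delta$ is NP-hard on windmills and on diamond chains. On both, a deterministic algorithm that only evaluates the query needs exponentially many evaluations (Section 3, Theorem 4).

2. **No other obstruction.** If $\mathcal G$ omits one graph of each family, we compute a minimum intervention in polynomial time from the game alone (Section 4, Theorems 6 and 7, Corollary 8).

3. **Approximation thresholds.** We prove the three further dichotomies in Table 1 (Section 5, Theorems 9 and 10, together with Theorem 4).

4. **Contingencies.** The tree condition does not make causes tractable. For minimum contingencies the sole obstruction is the family of stars (Section 6, Theorem 11).

| If $\mathcal G$ omits | polynomial time achieves size | otherwise it is NP-hard to achieve size |
|---|---|---|
| a windmill and a diamond chain | $\delta$ | $\delta$ |
| a disjoint union of windmills and a diamond chain | $\delta+O(1)$ | $\delta+n^{1-\varepsilon}$ |
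| a planar graph | $(1+\varepsilon)\,\delta$ | $n^{1/2-\varepsilon}\,\delta$ |
| some graph | $O(\sqrt n)\,\delta$, given the host | $n^{1-\varepsilon}\,\delta$ |

*Table 1. The classification, for every fixed $\varepsilon\in(0,1/2)$. The first three algorithms do not receive the host. All lower bounds hold with the host given. The last lower bound is essentially known [13, 15].*

## Related Work

Thapa's polynomial case rests on the algorithm of van den Heuvel and Johnson [16], which finds a minimum transversal of a subtree hypergraph from a transversal test. Theorem 7 extends their result in the same model. By Theorem 4, it reaches every minor-closed class for which a deterministic polynomial algorithm exists in that model.

Jansen [5] studies the problem when the host and the connected sets are both listed. With the cyclomatic number as parameter, hitting paths is fixed-parameter tractable and hitting subtrees with three leaves is W[1]-hard. Hitting paths is NP-complete on hosts with feedback vertex number two. He treats the petals of a flower graph as variables of a formula, and our windmill reduction uses the same correspondence. Raman and Singh [10] study hosts of bounded genus and prove APX-hardness on the torus. We know of no earlier classification over all minor-closed classes of hosts.

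Several of our tools are established. Collecting missed sets in rounds is the implicit hitting set method [8], and our contribution there is a polynomial bound on the number of rounds. The count of integral points in Appendix C is the usual one for sorted collections of sets [7]. Kleitman and West [6] relate branching vertices to spanning trees with many leaves. The approximation scheme follows the separator analysis of local search by Mustafa and Ray [9] and by Chan and Har-Peled [3]. The $n^{1-\varepsilon}$ gap for monotone functions of $n$ variables goes back to Umans [15] and to Ta-Shma, Umans, and Zuckerman [13]. We transfer it to planar hosts through the standard bramble of crosses in a grid.

Bertossi and Salimi [2] prove that recognizing causes is NP-complete for positive Datalog. Theorem 11 identifies the classes of hosts on which this difficulty occurs in our setting.

## 2 Preliminaries

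**Games and Interventions.** A *game instance* consists of a finite directed graph with fixed moves and a set $X$ of $n$ mutable moves, an observed state $E\subseteq X$, and a query position $q$. At a state $F\subseteq X$, the available moves are the fixed moves and those in $F$. A player without a move loses, and infinite plays are drawn. The answer $\mathsf{ans}(F)$ is $\top$, $\bot$, or $\mathsf u$ according as $q$ is won, lost, or drawn. This is the well-founded value of $\mathsf{Win}(q)$ under the rule $\mathsf{Win}(x)\leftarrow\mathsf{Move}(x,y),\neg\mathsf{Win}(y)$.

Let $\mathsf{ans}(E)=\mathsf u$ and fix a target $c\in\{\top,\bot\}$. From now on, an *intervention* is a set $\Delta\subseteq X$ with $\mathsf{ans}(E\triangle\Delta)=c$. A *contingency* for $e\in X$ is a set $\Gamma\subseteq X\setminus\{e\}$ such that $\mathsf{ans}(E\triangle\Gamma)=\mathsf u$ and $\Gamma\cup\{e\}$ is an intervention.

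**Supports and Hosts.** Consider the prime implicants of the condition $\mathsf{ans}(F)=\mathsf u$ that $E$ satisfies. The *support* of such an implicant is the set of moves it mentions.

**Definition 2.** The instance is *covered* if the answers attained are exactly $\mathsf u$ and $c$, and every undefined state satisfies one of these implicants.

These are the first two conditions of [14], together with reachability of $c$.

A *clutter* $\mathcal H$ on $X$ is a family of nonempty, pairwise incomparable subsets, called its *members*. A *transversal* is a set meeting every member, and $\tau(\mathcal H)$ is the least size of one. The supports of a covered instance form a clutter. The state $E\triangle\Delta$ satisfies one of the implicants exactly when $\Delta$ avoids its support. Hence the interventions are the transversals, and $\delta=\tau(\mathcal H)$.

One evaluation of the query is therefore a *transversal test*. Our algorithms use the game only through such tests, so they apply equally to any fixed Datalog program with negation. If $\Delta$ is not a transversal, $n$ tests find a member avoiding it: enlarge $\Delta$ to a maximal non-transversal and take the complement.

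A *host* of $\mathcal H$ is a graph on $X$ in which every member induces a connected subgraph. We write $N(U)$ for the set of neighbours of $U$ outside $U$. Coverage and the existence of a host in $\mathcal G$ are promises on the input. Constants and exponents may depend on $\mathcal G$ and $\varepsilon$.

**Lemma 3.** *Let a Boolean circuit, possibly with negations, compute a nonconstant monotone function $g:2^X\to\{0,1\}$. For either target, one can construct in polynomial time a covered instance with $E=X$ whose supports are the minimal sets accepted by $g$.*

Appendix A gives the construction, which adapts the circuit gadgets of [14].

## 3 Two Obstructions

Let $\varphi$ be a CNF formula on $x_1,\dots,x_m$ in which each clause has three literals on distinct variables. We associate with it one clutter on each of the two hosts.

On $\mathsf W_m$, the *local* members are the pairs $\{x_i,\bar x_i\}$. Each *long* member consists of $z$ and the literals of one clause.

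On $\mathsf D_m$, the local members are the sets $\{p_{i-1},x_i,\bar x_i\}$ and $\{x_i,\bar x_i,p_i\}$. The long members are the vertex sets of those $p_0$–$p_m$ paths that contain all literals of some clause. There are exponentially many of them, but a game of polynomial size represents them.

**Theorem 4.** *Let $\mathcal G$ be minor-closed. Consider covered instances supplied with a host in $\mathcal G$.*

1. *If $\mathcal G$ contains all windmills or all diamond chains, computing $\delta$ is NP-hard.*
2. *If $\mathcal G$ contains all disjoint unions of windmills or all diamond chains, finding an intervention of size at most $\delta+n^{1-\varepsilon}$ is NP-hard for every $\varepsilon\in(0,1)$.*
3. *On each of the hosts $\mathsf W_m$ and $\mathsf D_m$, a deterministic algorithm that computes $\delta$ from transversal tests needs at least $2^m$ tests in the worst case.*

*Proof sketch.* The local members force at least $m$ deletions. A set of exactly $m$ deletions meeting them must be a truth assignment. It meets the long members exactly when it satisfies $\varphi$. Disjoint copies give the second statement, and hiding a single assignment gives the third (Appendix A). ∎

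## 4 Minimum Interventions without the Host

### 4.1 Graphs without the obstructions

The *core* of a connected graph $G$ with a cycle is obtained by repeatedly deleting vertices of degree one. Removing the core edges from $G$ leaves one *hanging tree* $G_v$ rooted at each core vertex $v$.

A *strand* consists of a path, its *spine*, and at most one *ear* for each spine edge. An ear is a further vertex joined to both ends of that edge. The spine may be a single vertex.

**Definition 5.** Let $s\ge2$. A graph is *$s$-thin* if the core of each component with a cycle can be partitioned into a nonempty set $Z$ of at most $s$ vertices, at most $s$ strands, and a set of *satellites*, with the following property. Every core edge that is not an edge of a strand joins a vertex of $Z$ to a vertex of $Z$, a satellite, or an end of a spine.

For example, $K_{s,m}$ is $s$-thin for all $m$. A path or a cycle with an ear on every edge is $3$-thin. Chains of triangles thus fall on the tractable side, while chains of four-cycles are hard.

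**Theorem 6.** *For every $h$ there is an $s$ such that every graph with neither $\mathsf W_h$ nor $\mathsf D_h$ as a minor is $s$-thin.*

*Proof sketch.* Take a smallest connected vertex cover of the core. Excluding $\mathsf W_h$ bounds the number of leaves in its spanning trees, so the cover consists of boundedly many paths. After boundedly many further cuts, the two excluded minors leave ears as the only attachments to these paths (Appendix B). ∎

### 4.2 The algorithm

For $S\subseteq X$, let $\Lambda_S$ be the graph on $X\setminus S$ that joins two elements when some member avoiding $S$ contains both. The *profile* of $\mathcal H$ is the list of the graphs $\Lambda_S$ with $|S|\le4s$. We first assume that the profile is known.

An *$S$-piece* is the vertex set of a component of $\Lambda_S$. It is connected in every host, and each member avoiding $S$ lies in one $S$-piece. A *piece* is an $S$-piece for some $S$ with $|S|\le3s$.

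Let $C$ be an $S$-piece and $S'\subseteq C$. The $(S\cup S')$-pieces inside $C$ partition $C\setminus S'$, and we call them the *parts* of $C\setminus S'$. They are determined by the members contained in $C\setminus S'$, so they do not depend on $S$. If $C$ is a piece and $|S'|\le s$, they can be read from the profile.

**Pruning.** Start with $R=X$ and $T=\varnothing$.

1. While there are distinct $u,v\in R$ such that $v$ has no neighbour in $R$ in the graph $\Lambda_{\{u\}}$, remove $v$ from $R$. If $T\cup R$ is then no longer a transversal, add $v$ to $T$.
2. For each remaining $v\in R$ such that $(T\cup R)\setminus\{v\}$ is not a transversal, add $v$ to $T$, and keep it in $R$.

Let $\mathcal H[C]$ consist of the members contained in $C\setminus T$. A set $A$ is a transversal of $\mathcal H[C]$ exactly when $A\cup T\cup(X\setminus C)$ is a transversal of $\mathcal H$.

**Solving pieces.** Process the pieces $C$ in order of increasing size. Some are marked *solved* and receive a set $A_C$. We write $x(U)=\sum_{v\in U}x_v$.

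1. If $\mathcal H[C]$ is empty, mark $C$ solved with $A_C=\varnothing$ and go to the next piece.
2. For each $S'\subseteq C$ with $1\le|S'|\le s$ such that all parts $C'$ of $C\setminus S'$ are solved, form $S'\cup\bigcup_{C'}A_{C'}$. Let $A$ be smallest among these sets and $C$.
3. Let $P_C$ be the polytope of all $x\in[0,1]^X$ that vanish outside $R\cap C$ and satisfy
$$
x(C)\le|A|-1,\qquad x(C')\ge|A_{C'}|\quad\text{for every solved }C'\subsetneq C.
$$
For $i=1,\dots,n$, list the $0/1$ assignments to the first $i$ coordinates that extend to a point of $P_C$. Each list is obtained from the previous one by linear programming. If a list has more than $(n+1)^{2s}$ entries, leave $C$ unsolved and go to the next piece.
4. Let $A_C$ be a smallest transversal of $\mathcal H[C]$ among $A$ and the sets in the last list. Mark $C$ solved.

The output is the union of $T$ and the sets $A_C$ of all solved $\varnothing$-pieces.

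**Theorem 7.** *Fix $s\ge2$. If a clutter on $n$ elements has an $s$-thin host, a minimum transversal can be computed deterministically with $n^{O(s)}$ time and transversal tests. The algorithm receives neither the host nor the profile. It halts within the same bound on every clutter.*

*Proof sketch.* The solution of every solved piece is optimal. Consider a piece cut out by vertices of $Z$ and of the spines in the unknown host. A point of $P_C$ is cheaper than every solution containing two given spine vertices. This confines its weight on each run of ears to an interval of length one. Hence $P_C$ lies in an integral polytope with polynomially many integral points, and the lists stay short. To dispense with the profile, we use the profile of the members found so far and restart whenever it grows (Appendix C). ∎

**Corollary 8.** *Assume $\mathrm P\ne\mathrm{NP}$ and let $\mathcal G$ be minor-closed. Minimum interventions for covered instances with a host in $\mathcal G$ are computable in polynomial time if and only if $\mathcal G$ omits a windmill and a diamond chain. This holds whether or not the host is given.*

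*Proof.* Combine Theorems 4, 6, and 7. ∎

Unless $\mathrm{FPT}=\mathrm W[1]$, the running time in terms of the parameter $h$ of Theorem 6 cannot be improved to a function of $h$ times a fixed polynomial. Indeed, a host of cyclomatic number $k$ has neither $\mathsf W_{k+1}$ nor $\mathsf D_{k+1}$ as a minor, so Jansen's hardness result [5] applies.

## 5 Approximation

Beyond the exact threshold, we give three algorithms with successively weaker guarantees.

**Theorem 9.** *Let $\mathcal G$ be minor-closed. For covered instances with a host in $\mathcal G$, one can compute in polynomial time an intervention of size at most*

1. *$\delta+O(1)$, if $\mathcal G$ omits a disjoint union of windmills and a diamond chain;*
2. *$(1+\varepsilon)\delta$ for any fixed $\varepsilon>0$, if $\mathcal G$ omits a planar graph;*
3. *$O(\sqrt n)\,\delta$, if $\mathcal G$ omits some graph and a host in $\mathcal G$ is given.*

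*Proof sketch.* The first algorithm guesses a bounded set meeting all large windmill minors and applies Theorem 7. The second is local search. The third recursively deletes separators from those parts of the host that still contain a support (Appendix D). ∎

**Theorem 10.** *Let $\varepsilon\in(0,1/2)$. For covered instances supplied with a square grid as host, finding an intervention of size at most $n^{1/2-\varepsilon}\delta$ is NP-hard. With a complete graph as host, the same holds for size $n^{1-\varepsilon}\delta$.*

*Proof sketch.* Start from a hard monotone function of $M$ variables, and represent each variable by a column of the $M\times M$ grid. Requiring one intact row makes all supports connected. Destroying all rows costs $M$ deletions, so the optimum is unchanged (Appendix D). ∎

## 6 Minimum Contingencies

In a covered instance, $\Gamma$ is a contingency for $e$ exactly when it avoids some support containing $e$ and meets every support not containing $e$. In particular, $e$ has a contingency if and only if it lies in a support $B$, since then $X\setminus B$ is one. The need to spare a whole support moves the threshold below the class of all forests.

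**Theorem 11.** *Let $\mathcal G$ be minor-closed, and consider covered instances with a host in $\mathcal G$ and a designated move $e$. If $\mathcal G$ omits a star, one can compute a minimum contingency for $e$, or report that none exists, in polynomial time without the host. Otherwise, deciding whether $e$ has a contingency is NP-complete, even when a star host is given.*

*Proof sketch.* If a star is excluded, connected sets have boundedly many neighbours. This lets us list the supports and apply Theorem 7 once for each support containing $e$. For hardness, adding a common element to all members makes a star a host and does not affect which other elements lie in a member (Appendix E). ∎

## 7 Conclusion and Outlook

For covered instances, the trees in Thapa's algorithmic result can be replaced by any minor-closed class that omits a windmill and a diamond chain. Unless $\mathrm P=\mathrm{NP}$, no other minor-closed class can replace them. Under the same assumption, constant-ratio approximation extends exactly to the minor-closed classes that omit a planar graph, and minimum contingencies are tractable exactly on those that omit a star.

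We leave two problems open. First, can ratio $O(\sqrt n)$ be achieved on planar hosts when the host is not given? This is the only entry of Table 1 whose algorithm reads the host. Second, our reduction for diamond chains uses exponentially many supports. What are the obstructions when the input lists the supports?

# Appendix

## A Realization and the Two Obstructions

*Proof of Lemma 3.* Rewrite the circuit with NAND gates. For each $x\in X$, create an input position whose only possible move is the mutable move $x$, leading to a terminal position. This position is won if $x\in F$ and lost otherwise. For each gate, create a position with fixed moves to the positions of its inputs. It is won if some input is lost, and lost otherwise. The output position $o$ is therefore won if $g(F)=1$ and lost otherwise.

Add a position $d$ with only a self-loop, and a position $q$ with moves to $o$ and $d$. Then $q$ is drawn if $g(F)=1$ and won otherwise. For target $\bot$, query instead a new position whose only move leads to $q$.

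Every term satisfied by $E=X$ is positive. By monotonicity, the positive term on $B$ implies undefinedness exactly when $g(B)=1$. The supports are thus the minimal accepted sets, and every undefined state contains one. Both answers occur because $g$ is nonconstant. ∎

*Proof of Theorem 4.*

1. *Realization.* Both families of Section 3 are clutters, and their members are connected in the stated hosts. Whether $F$ contains a member is decidable in polynomial time. In particular, $F$ contains a long member on $\mathsf D_m$ exactly when it contains all $p_i$, a literal of each variable, and all literals of some clause. Lemma 3 applies.

2. *Exact hardness.* On $\mathsf W_m$, the $m$ local members are disjoint. Hence $\tau\ge m$, and a transversal of size $m$ consists of one literal per variable.

   On $\mathsf D_m$, the $m$ members $\{x_i,\bar x_i,p_i\}$ are disjoint, so again $\tau\ge m$. A transversal of size $m$ has exactly one element in each of them and omits $p_0$. If it contained some $p_i$, then for the least such $i$ it would miss $\{p_{i-1},x_i,\bar x_i\}$. So it too consists of one literal per variable.

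   In both cases, any such choice of literals meets all local members. Regard the chosen literals as true. The choice misses a long member exactly when all literals of some clause are false. Thus $\tau=m$ if $\varphi$ is satisfiable, and $\tau\ge m+1$ otherwise.

3. *Additive hardness.* Let the host have $n_0$ vertices, and take $t=n_0^{\lceil1/\varepsilon\rceil}$ disjoint copies of the clutter. A disjoint union of diamond chains is a subgraph of a longer chain, so in either case the new host lies in $\mathcal G$. The optimum is $tm$ if $\varphi$ is satisfiable and at least $tm+t$ otherwise. Finally, $n^{1-\varepsilon}<t^{1-\varepsilon}n_0\le t$.

4. *Tests.* Keep the local members, and take a long member for each of the $2^m$ choices of one literal per variable. It consists of these literals together with $z$, or together with all $p_i$. As in Step 2, this clutter has $\tau>m$. Removing one long member $B$ makes $X\setminus B$ a transversal of size $m$. No other test changes its answer, because every proper superset of $B$ contains a local member. On the full clutter, an algorithm must therefore test all $2^m$ sets $X\setminus B$. ∎

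## B Graphs without the Obstructions

*Proof of Theorem 6.* Let $K$ be the core of a component with a cycle. It is connected and has minimum degree at least two. "Bounded" means bounded by a function of $h$. For each nonempty connected set $U$ of $K$ we use two facts.

- **(W)** $N(U)$ spans no matching of $h$ edges.
- **(F)** $U$ has fewer than $2h$ neighbours on any path disjoint from $U$.

If (W) failed, contracting $U$ would give $\mathsf W_h$. If (F) failed, we could contract path edges to make $2h$ neighbours consecutive and argue in the same way.

1. *A cover with few leaves.* Let $Y$ be a smallest vertex cover of $K$ that induces a connected subgraph. We claim that every spanning tree of $K[Y]$ has fewer than $t=8h$ leaves. We may assume $|Y|\ge3$. Let $L$ be the set of leaves and $U=Y\setminus L$. Then $U$ is connected and $L\subseteq N(U)$.

   Take a maximal matching $M$ of $K-U$. By (W), fewer than $h$ of its edges lie inside $L$. The others have the form $y_iw_i$ with $y_i\in L$ and $w_i\notin Y$. Choose a second neighbour $y_i'\in Y\setminus\{y_i\}$ of each $w_i$, and join the indices $i,j$ when $y_i'=y_j$. Every subgraph of this index graph has at most as many edges as vertices, so the graph is 3-colourable. For a colour class $J$, the set $Y\setminus\{y_j:j\in J\}$ is connected and adjacent to both $y_j$ and $w_j$ for every $j\in J$. By (W), $|J|<h$. Hence $|M|<4h$.

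   The set $U\cup V(M)$ is a connected vertex cover of $K$. Minimality of $Y$ gives $|L|\le2|M|<8h$.

2. *Paths.* Every forest in $K[Y]$ extends to a spanning tree. Hence $K[Y]$ has maximum degree at most $t$ and at most $t$ vertices of degree one. Suppose that $j$ vertices of degree at least three have pairwise distance at least three in $K[Y]$. Their stars are disjoint and extend to a spanning tree with more than $j$ leaves, so $j<t$. Thus at most $t(1+t^2)$ vertices have degree at least three.

   Let $Z_0$ consist of the vertices whose degree in $K[Y]$ is not two, together with one arbitrary vertex of $Y$. Its size is bounded. Whenever $Z_0\subseteq Z'\subseteq Y$, the graph $K[Y]-Z'$ is a disjoint union of at most $t|Z'|$ paths.

3. *Removing diamonds.* Let $P$ be a component of $K[Y]-Z_0$. Call a subpath a *diamond* in either of two cases:
   - it has at least two edges, and its ends have a common neighbour outside $Y$;
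   - it has one edge, and its ends have two common neighbours outside $Y$.

   Fix these one or two neighbours as its *witnesses*.

   Suppose that $P$ has $4h^2$ edge-disjoint diamonds. By (F), each vertex witnesses fewer than $2h$ of them. We can therefore greedily select $h$ of them with disjoint sets of witnesses. Contract the portions of $P$ between consecutive selected diamonds, and contract the interior of each selected diamond of the first kind to one vertex. The result contains $\mathsf D_h$, a contradiction.

   By the min–max equality for intervals, there are fewer than $4h^2$ edges of $P$ such that every diamond contains one. Add their ends to $Z_0$, for every $P$. The resulting set $Z_1$ has bounded size, and no component of $K[Y]-Z_1$ contains a diamond.

4. *Removing other attachments.* Let $P$ be a component of $K[Y]-Z_1$. Exactly two edges of $K[Y]$ leave $P$, so $K[Y]-P$ has at most two components. Enlarge each of them by its neighbours outside $Y$. By (F), the enlarged sets have fewer than $4h$ neighbours on $P$ in total. Add these neighbours to $Z_1$, for every $P$. The resulting set $Z_2$ has bounded size.

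5. *The partition.* Suppose that $w\notin Y$ has a neighbour in $Y\setminus Z_2$, lying on the component $P$ of $K[Y]-Z_1$. By Step 4, all neighbours of $w$ lie on $P$, and there are at least two. By Step 3, they are the two ends of an edge of $P$, and no other vertex outside $Y$ is adjacent to both.

   For at most $2|Z_2|$ such vertices $w$, one of these ends lies in $Z_2$. The other is then an end of a path of $K[Y]-Z_2$. Let $Z$ consist of $Z_2$ and these vertices $w$. Take the paths of $K[Y]-Z_2$ as spines, and the remaining such vertices $w$ as ears. Every other vertex outside $Y$ has all its neighbours in $Z_2$ and becomes a satellite. This partition satisfies Definition 5 for a bounded $s$. ∎

## C Correctness of the Algorithm

Let $G$ be an $s$-thin host of $\mathcal H$. It is used only in the analysis. In Lemmas 12–14, the algorithm receives the true profile. Write $f(C)=\tau(\mathcal H[C])$.

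**Lemma 12.** *After pruning, the following hold.*

1. $\tau(\mathcal H)=|T|+f(X)$.
2. *Every member avoiding $T$ has at least two elements in $R$.*
3. *For every $C\subseteq X$, some minimum transversal of $\mathcal H[C]$ lies in $R\cap C$.*
4. *Every hanging tree and every tree component of $G$ has at most one element in $R$.*

*Proof.* The condition in the first pruning step says that every member containing $v$ and another element of $R$ contains $u$.

1. We maintain a minimum transversal $O$ with $T\subseteq O\subseteq T\cup R$. Whenever either step adds $v$ to $T$, the set $(T\cup R)\setminus\{v\}$ is not a transversal, so $v\in O$. Suppose instead that $v$ is removed from $R$ and not added to $T$. Then every member containing $v$ meets $T$, or contains another element of $R$ and hence $u$. If $v\in O$, we may replace it by $u$. At the end $T\subseteq O$, which gives the equality.

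2. Such a member meets $R$, because $T\cup R$ is a transversal. If it met $R$ only in $v$, the second step would have added $v$ to $T$.

3. Define $r:X\to R$ as follows. Let $r$ fix the final set $R$, and put $r(v)=r(u)$ if $v$ was removed on account of $u$. Let $B$ be a member with two elements in the final set $R$. Whenever some $v\in B$ was removed on account of $u$, the removal condition gave $u\in B$. Hence $r(B)\subseteq B$. By statement 2, this applies to every member of $\mathcal H[C]$. Each element of a minimum transversal of $\mathcal H[C]$ lies in such a member, so $r$ maps this transversal to a transversal inside $R\cap C$.

4. Root each tree component arbitrarily. Suppose that one of the trees has two elements in $R$, and choose a lowest vertex $y$ whose subtree has two. Choose $v\ne r(y)$ among them. Either $v=y$, or $v$ is the only element of $R$ in the subtree of some child of $y$. By connectivity, every member containing $v$ and another element of $R$ contains $y$. As shown in statement 3, it then contains $r(y)$. The first pruning step would still apply to $v$ and $u=r(y)$, a contradiction. ∎

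**Lemma 13.** *If $C$ is solved, then $A_C$ is a minimum transversal of $\mathcal H[C]$.*

*Proof.* We use induction on $|C|$. The case in which $\mathcal H[C]$ is empty is clear. Every set formed in Step 2 is a transversal of $\mathcal H[C]$, since a member inside $C$ meets $S'$ or lies in a part of $C\setminus S'$. If $f(C)<|A|$, take a minimum transversal inside $R\cap C$. It has at least $f(C')=|A_{C'}|$ elements in each solved $C'\subsetneq C$. Its incidence vector therefore lies in $P_C$ and occurs in the last list. ∎

The *skeleton* $Y$ consists of the sets $Z$ and the spines of all components of $G$. Call a set *good* if it is an $S$-piece for some $S\subseteq Y$ of any size. All $\varnothing$-pieces are good. If $C$ is good and $S'\subseteq C\cap Y$, then the parts of $C\setminus S'$ are good.

**Lemma 14.** *Every good set is a piece and is solved.*

*Proof.*

1. *Good sets are pieces.* Let $C$ be an $S$-piece with $S\subseteq Y$, and let $U$ be the component of $G-S$ containing it. For a member meeting $U$, three conditions are equivalent: it avoids $S$, it lies in $U$, and it avoids $N(U)$. Hence $C$ is an $N(U)$-piece.

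   Suppose that $p,p',p''\in S$ occur in this order on one spine. A component of $G-S$ adjacent to $p'$ lies between $p$ and $p'$, between $p'$ and $p''$, or in $G_{p'}$. It is not adjacent to both $p$ and $p''$. Thus $N(U)$ has at most two vertices on each spine, and $|N(U)|\le s+2s$.

2. *The basic inequality.* We show by induction on $|C|$ that a good set $C$ is solved. We may assume that $\mathcal H[C]$ is nonempty. By Lemma 12, $C$ then lies in a component with a cycle and meets two hanging trees. We work in that component from now on. Being connected, $C$ contains a core edge. Every core edge has an end in $Y$, so $C\cap Y\ne\varnothing$.

   Let $S'\subseteq C\cap Y$ with $1\le|S'|\le s$. The parts $C'$ of $C\setminus S'$ are solved by induction, so $|A|\le|S'|+\sum_{C'}f(C')$. Every $x\in P_C$ therefore satisfies
   $$
   x(S')+\sum_{C'}\bigl(x(C')-f(C')\bigr)\le|S'|-1,\tag{1}
   $$
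   and every term on the left is nonnegative.

3. *Weights of regions.* Let $S\subseteq Y$ with $1\le|S|\le s$, and let $U$ be a union of components of $G-S$. We claim that there is an integer $a$, equal to zero if $\mathcal H[U]$ is empty, such that
   $$
   a\le x(U)\le a+|S|-1\qquad\text{for all }x\in P_C.\tag{2}
   $$
   Take $S'=S\cap C$ if this set is nonempty. Otherwise let $S'$ consist of any one vertex of $C\cap Y$. The parts of $C\setminus S'$ are connected and avoid $S$, so each lies inside $U$ or is disjoint from $U$. Let $a$ be the sum of $f(C')$ over the parts inside $U$. Since $x$ vanishes outside $C$, the difference $x(U)-a$ lies between zero and the left side of (1). This proves (2).

4. *An enclosing polytope.* Every $x\in P_C$ has the following three properties.

   (a) It vanishes on $G_v$ for every $v\in Y$. Indeed, $x_v=0$ is immediate if $v\notin C$, and follows from (1) with $S'=\{v\}$ otherwise. By Lemma 12, no member avoiding $T$ lies within one hanging tree. Hence (2) with $S=\{v\}$ gives weight zero on $G_v-v$.

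   (b) Its total weight on the hanging trees of the satellites is at most $s-1$. These trees are components of $G-Z$, and their union contains no member avoiding $T$. Apply (2) with $S=Z$.

   (c) For each run $I$ of consecutive ears of a strand, its total weight on their hanging trees lies in $[a_I,a_I+1]$, for an integer $a_I$ independent of $x$. Apply (2) to two spine vertices enclosing exactly these ears, with $U$ the region between them, and use (a).

   Let $Q\supseteq P_C$ consist of all $x\in[0,1]^X$ that vanish outside $R\cap C$ and satisfy (a)–(c). By Lemma 12, each hanging tree carries at most one coordinate that is not fixed to zero. Order these coordinates strand by strand along the spines, with the satellites last. Each constraint in (b) and (c) then bounds a sum of consecutive coordinates by integers. Interval matrices are totally unimodular, so all vertices of $Q$ are integral [12, Chapter 19].

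5. *Counting.* The satellite coordinates of an integral point of $Q$ can be chosen in at most $(n+1)^s$ ways.

   Consider a strand with $m$ ears, and let $\sigma_j(x)$ be the weight on the hanging trees of its first $j$ ears. For integral $x,x'\in Q$, put $d_j=\sigma_j(x)-\sigma_j(x')$. Then $d_0=0$, and (c) gives $|d_j-d_i|\le1$ for all $i,j$. So either all $d_j$ lie in $\{0,1\}$, or all lie in $\{0,-1\}$. Consequently the integer $\sum_j\sigma_j(x)$ determines the restriction of $x$ to this strand, and any two of its values differ by at most $m$. There are at most $m+1\le n+1$ restrictions.

   Since there are at most $s$ strands, $Q$ has at most $(n+1)^{2s}$ integral points.

6. *The lists.* Fixing coordinates to $0$ or $1$ defines a face of $Q$. If a partial assignment extends to a point of $P_C$, its face is nonempty and hence contains an integral point. Distinct assignments to the same coordinates give disjoint faces. No list therefore exceeds $(n+1)^{2s}$ entries, and $C$ is solved. ∎

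*Proof of Theorem 7.*

1. *With the profile.* Every member lies in one $\varnothing$-piece, so $f(X)$ is the sum of $f(C)$ over these pieces. By Lemmas 12–14, the output is a minimum transversal.

2. *Without the profile.* Maintain a subfamily $\mathcal L\subseteq\mathcal H$, initially empty. In each round, run the algorithm with the profile of $\mathcal L$ and the transversal test of $\mathcal H$, and then test its output. For every test of this run with a negative answer, find a member of $\mathcal H$ that the tested set misses. Let $\mathcal L^+$ be $\mathcal L$ together with these members. If $\mathcal L^+$ and $\mathcal L$ have the same profile, return the output. Otherwise start a new round with $\mathcal L^+$.

3. *Correctness.* In the last round, every answer was also correct for $\mathcal L^+$. Positive answers pass to subfamilies, and each negative answer has a witness in $\mathcal L^+$. That round is thus a run on the clutter $\mathcal L^+$ with its true profile. Since $G$ is a host of $\mathcal L^+$, Step 1 shows that the output is a minimum transversal of $\mathcal L^+$. The final test was therefore positive, so the output is a transversal of $\mathcal H$. Its size is $\tau(\mathcal L^+)\le\tau(\mathcal H)$.

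4. *Time.* There are $n^{O(s)}$ pieces, and the lists are capped. Each round therefore performs $n^{O(s)}$ tests, solves $n^{O(s)}$ linear programs of size $n^{O(s)}$, and adds $n^{O(s)}$ members. Every round except the last adds an edge to some graph of the profile, and no edge is ever lost. Hence there are at most $n^2(n+1)^{4s}+1$ rounds. These bounds do not use the existence of a thin host. ∎

## D Approximation Proofs

We use three results on graph minors.

- For every planar graph $J$ and every $h$, there is a $b$ such that each graph has $h$ disjoint $J$-minors or becomes $J$-minor-free after deleting at most $b$ vertices [11].
- The graphs excluding a fixed planar minor have bounded treewidth [11].
- Given an $m$-vertex graph excluding a fixed minor, one can find in polynomial time $O(\sqrt m)$ vertices whose deletion leaves components of at most $2m/3$ vertices [1].

*Proof of Theorem 9.*

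1. *Additive error.* Choose $h$ such that $\mathcal G$ omits $\mathsf D_h$ and the disjoint union of $h$ copies of $\mathsf W_h$. Take $b$ as above for $J=\mathsf W_h$, and $s$ from Theorem 6. For each $S\subseteq X$ with $|S|\le b$, run the algorithm of Theorem 7 on the members avoiding $S$, with ground set $X\setminus S$. A set $\Delta$ is tested by testing $\Delta\cup S$. Add $S$ to the result, and keep the smallest transversal obtained. For some $S$, the graph $G-S$ is an $s$-thin host of these members. The result for that $S$ has size at most $\delta+b$.

2. *Approximation scheme.* Let $w$ bound the treewidth in $\mathcal G$, and fix an integer $r>3(w+1)$. Start with $A=X$. While a transversal can be obtained by removing at most $2r$ elements of $A$ and adding strictly fewer, replace $A$ by it. This takes polynomial time. Let $A$ be the final set and $O$ a minimum transversal.

   Take a rooted tree decomposition of the host, of width at most $w$, in which each node has at most two children and is the topmost node of at most one vertex. Give weight one to the topmost nodes of the elements of $A$. Repeatedly cut the edge above a lowest non-root node whose remaining subtree has weight at least $r$. This makes $k\le|A|/r$ cuts, and each resulting subtree has weight less than $2r$.

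   The *adhesion* of a cut edge is the intersection of its two bags. Let $U_j$ consist of the vertices all of whose bags lie in the $j$th subtree. Let $S_j$ be the union of the adhesions of the cut edges incident with that subtree. Then $N(U_j)\subseteq S_j$ and $\sum_j|S_j|\le2k(w+1)$. At most $k(w+1)$ vertices lie in no $U_j$.

   A member meeting $U_j$ lies inside $U_j$ or meets $S_j$. Hence $(A\setminus U_j)\cup(O\cap U_j)\cup S_j$ is a transversal. Since $|A\cap U_j|<2r$, termination implies $|A\cap U_j|\le|O\cap U_j|+|S_j|$. Summing over $j$ gives
   $$
   |A|\le|O|+3k(w+1)\le\delta+\frac{3(w+1)}r\,|A|.
   $$
   A sufficiently large constant $r$ gives $|A|\le(1+\varepsilon)\delta$.

3. *Excluded minor.* A set $U$ contains a member exactly when $X\setminus U$ is not a transversal. Call the following procedure on each component $U$ of the host that contains a member. Compute a separator $S$ of $G[U]$ as in [1], add it to the output, and recurse on those components of $G[U]-S$ that contain a member. Members are connected, so the output meets all of them.

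   The calls without recursive subcalls concern disjoint sets, each containing a member. There are thus at most $\delta$ of them. Every call lies on a chain leading to one of these. Along each chain the sets shrink geometrically, so its separators have total size $O(\sqrt n)$. ∎

The next lemma is a form of the known gap of [13, 15]. We include a proof to fix the parameters.

**Lemma 15.** *Fix $\varepsilon\in(0,1)$. From a CNF formula $\varphi$, one can compute in polynomial time an integer $k$ and a circuit for a nonconstant monotone function $\gamma:2^{[M]}\to\{0,1\}$ with the following property. The least size $\mu$ of an accepted set is at most $k$ if $\varphi$ is satisfiable, and exceeds $M^{1-\varepsilon}k$ otherwise.*

*Proof.* We use the expanders of Guruswami, Umans, and Vadhan [4]. For $2\le K\le L$, they give a bipartite graph with $L$ left vertices, left degree $d=O((\log L\log K)^{1+1/\varepsilon})$, and $M\le d^2K^{1+\varepsilon}$ right vertices. Any $j\le K$ left vertices have at least $jd/2$ neighbours, and neighbours are computable in time polynomial in $\log L$.

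Let $\varphi$ have $m$ variables, with $m$ large after padding. Put $L=2^{m+1}$ and $K=m^b$, for a constant $b$ chosen below. Identify the binary strings of length at most $m$ with distinct left vertices. Let $\gamma(U)=1$ exactly when $|U|\ge K/2$, or $U$ contains all neighbours of all prefixes of some satisfying assignment. This function is monotone. It is nonconstant because $d\ge1$ and $M\ge K/2$.

If $|U|<K/2$, fewer than $K$ strings have all their neighbours in $U$. Extending such prefixes one bit at a time therefore evaluates $\gamma$ in polynomial time, which yields the circuit.

Put $k=(m+1)d$. Then $\mu\le k$ if $\varphi$ is satisfiable, and $\mu\ge K/2$ otherwise. Moreover, $M^{1-\varepsilon}k\le(m+1)d^3K^{1-\varepsilon^2}$. Since $\log K\le m+1$, the degree $d$ is bounded by a polynomial in $m$ that does not depend on $b$. Choose $b$ so that $K^{\varepsilon^2}>2(m+1)d^3$. ∎

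*Proof of Theorem 10.* Take $\gamma$ from Lemma 15. For the complete host, apply Lemma 3 with $X=[M]$ and $g(F)=1-\gamma(X\setminus F)$. Then $n=M$ and $\delta=\mu$.

For the grid, let $X=[M]\times[M]$, and let $U(F)$ be the set of columns not contained in $F$. Put $g(F)=1$ exactly when $F$ contains a full row and $\gamma(U(F))=0$. This function is monotone and nonconstant.

If $g(F)=1$, the union of one full row of $F$ and all full columns of $F$ is also accepted, and it is connected. Every minimal accepted set is therefore connected in the grid.

A set is a transversal exactly when it meets every row, or $\gamma$ accepts the set of columns it meets. Since $\mu\le M$, the minimum size is $\delta=\mu$. Here $n=M^2$, so the gap $M^{1-\varepsilon}$ is at least $n^{1/2-\varepsilon}$. Lemma 3 completes the reduction. ∎

## E Minimum Contingencies

*Proof of Theorem 11.* Suppose first that the host $G$ has no $K_{1,h}$ minor. Equivalently, every connected set has fewer than $h$ neighbours.

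1. *Listing the supports.* For each $S\subseteq X$ with $|S|<h$, greedily collect a maximal family of pairwise disjoint members avoiding $S$. Let $B$ be any member and take $S=N(B)$. A member that avoids $S$ and meets $B$ is contained in $B$, and hence equals $B$. So $B$ is collected. This lists all members in polynomial time.

2. *Sparing one support.* Fix a member $B$ containing $e$. Let $\mathcal H^B$ be the clutter of minimal sets among the differences $B'\setminus B$, where $B'$ ranges over the members not containing $e$. These differences are nonempty. The contingencies avoiding $B$ are exactly the transversals of $\mathcal H^B$ in $X\setminus B$.

   Let $G^B$ arise from $G-B$ by making $N(B)$ a clique. It is a host of $\mathcal H^B$, since every passage of a path through $B$ can be replaced by a clique edge.

   Let $U$ be connected in $G^B$. If $U$ avoids $N(B)$, it is connected in $G$ and has the same neighbours there. Otherwise $U\cup B$ is connected in $G$ and adjacent to every $G^B$-neighbour of $U$. In both cases $U$ has fewer than $h$ neighbours in $G^B$. Thus $G^B$ has no $K_{1,h}$ minor.

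   Both $\mathsf W_h$ and $\mathsf D_h$ have a $K_{1,h}$ minor, so Theorems 6 and 7 give a minimum transversal of $\mathcal H^B$. Return the smallest one over all $B$. If no member contains $e$, there is no contingency.

3. *Stars.* Suppose that $\mathcal G$ contains all stars. A contingency is verified by two evaluations, so the existence problem is in NP.

   For hardness, take $\varphi$ as in Section 3, and let $X$ consist of $z$, $e$, and the literals. Let $g(F)=1$ exactly when $z\in F$ and one of the following holds:
   - $F$ contains both literals of a variable;
   - $F$ contains all literals of a clause;
   - $F$ contains $e$ and a literal of every variable.

   Apply Lemma 3. Every support contains $z$, so the star centred at $z$ is a host. The supports containing $e$ are exactly the sets that consist of $z$, $e$, and one literal per variable, and that contain no clause. Declaring the chosen literals false identifies these supports with the satisfying assignments. Hence $e$ has a contingency if and only if $\varphi$ is satisfiable. ∎
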